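\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\DS}{\mathscr{S}}
\newcommand{\Linf}{\mathcal{L}^\infty}
\newcommand{\Fq}{\breve{F}}
\newcommand{\dd}{\mathrm{d}}

\title{Optimal Couplings for Scoring Functions\\ via Two-Point Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pesenti and Vanduffel showed that the comonotonic coupling solves the
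Monge-Kantorovich problem on the real line whenever the cost is a strictly
consistent scoring function of a law-invariant coherent risk measure. We give a
short, self-contained proof that identifies neither the risk measure nor its
scores. Consistency, applied to two suitable two-point distributions, is itself
the submodularity inequality, and optimality follows by averaging along a Markov
chain. The score only has to be measurable, and the marginals are arbitrary. The
corresponding results for Bregman, quantile, expectile, and shortfall scores are
recovered from a single formula.
\end{abstract}

\noindent\textbf{Key words.} Optimal transport, scoring functions, coherent risk
measures, elicitability, comonotonicity, submodularity

\section{Introduction}

This note concerns optimal transport (OT) problems whose cost comes from forecast
evaluation. A scoring function charges $S(z,y)$ for the forecast $z$ when $y$ is
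observed, and it is consistent for a functional if reporting that functional
minimises the expected charge \cite{Gneiting}. Pesenti and Vanduffel \cite{PV}
proposed to use such scores as transport costs, which produces asymmetric
relatives of the Wasserstein distance called Monge-Kantorovich (MK) divergences.
They proved, one family at a time, that the comonotonic coupling is optimal for
the usual scores of means, generalised quantiles, expectiles, and shortfall risk
measures; for smooth Bregman costs see also \cite{Stummer}. Their main general
result \cite[Theorem 3.15]{PV} states that this coupling is optimal for
\emph{every} strictly consistent score of \emph{every} elicitable law-invariant
coherent risk measure.

The proof in \cite{PV}, which is the only one we know of, rests on three earlier
theorems. The first identifies the elicitable coherent risk measures as expectiles
\cite{BB,DBBZ,SPWZ,Ziegel}. The second describes all consistent scores of an
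expectile \cite{Gneiting}; in the form quoted in \cite[Proposition 3.6]{PV} it
assumes continuous differentiability in the forecast. The resulting formula is
differentiated to check submodularity, and the third theorem, the rearrangement
inequality for submodular costs \cite{CSS,Lorentz,Tchen}, finishes the argument.
That inequality is usually stated under regularity and integrability conditions,
see \cite{CW} for a discussion.

Here we dispense with the first two theorems and prove what is needed of the third
in a few lines. The key observation is the following. Suppose that moving some
probability mass from $y$ to $y'$ moves the risk measure from $z$ to $z'$. If we add
the consistency inequalities before and after the move, the unmoved mass cancels
and what remains is
\[
  S(z,y)+S(z',y')\le S(z,y')+S(z',y).
\]
For a coherent risk measure, every move with $0<z'-z<y'-y$ can be realised exactly
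by two-point distributions. Thus $S$ is submodular.

Several ingredients are borrowed. Adding two optimality inequalities is the
standard monotonicity argument of mechanism design \cite{Rochet}; see \cite{FK} for
its role in elicitation. Two-point distributions are also the starting point of
Ziegel's classification \cite{Ziegel}, which then proceeds through the Kusuoka
representation, and Lemma \ref{lem:two-point} refines her argument that the
essential infimum is not elicitable. The Markov chain in Lemma \ref{lem:rearr} is
Beiglb\"ock's device for cyclically monotone transport plans \cite{Beiglboeck}, see
also \cite{ELN}, although we do not need the ergodic theorem. Our contribution is
the direct passage from coherence and consistency to submodularity.

Section \ref{sec:setup} fixes the notation. Section \ref{sec:couplings} treats, in
turn, submodular scores, the explicit families of \cite{PV}, and coherent risk
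measures; the proof of the main result, Theorem \ref{thm:main}, uses only Lemmas
\ref{lem:rearr} and \ref{lem:two-point}. Section \ref{sec:complements} discusses
uniqueness and scores with infinite values. We do not revisit the results of
\cite{PV} on Osband's principle, convex risk measures, or robust optimisation.

\section{Scoring functions and their transport divergences}\label{sec:setup}

\subsection{Consistent scores}

We identify a distribution on $\R$ with its cumulative distribution function (cdf)
$F$, and write $\Fq(u):=\inf\{y: F(y)\ge u\}$, $u\in(0,1)$, for its quantile
function. The point mass at $y$ is $\delta_y$, and a \emph{two-point distribution}
is one of the form $(1-p)\delta_a+p\delta_b$ with $a\le b$ and $p\in[0,1]$. The
words increasing and decreasing are meant in the weak sense, $\wedge$ and $\vee$
denote minimum and maximum, and $r_\pm:=(\pm r)\vee0$.

\begin{definition}[Consistency]
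A \emph{score} is a Borel function $S\colon\R^2\to[0,\infty)$. It is
\emph{consistent} for a functional $T$ on a class $\mathcal M$ of distributions if
\begin{equation}\label{eq:consistent}
  \int S\big(T(F),y\big)\,\dd F(y)\;\le\;\int S(z,y)\,\dd F(y)
  \qquad\text{for all } F\in\mathcal M,\ z\in\R,
\end{equation}
and \emph{strictly consistent} if, in addition, the inequality is strict whenever
$z\ne T(F)$. A functional that has a strictly consistent score is \emph{elicitable}.
\end{definition}

We only use \eqref{eq:consistent} for two-point distributions, so our results apply
to every class containing them, such as the distributions with bounded support.
Scores are taken to be real-valued, as are the cost functions in \cite{PV}; Section
\ref{sec:infinite} shows that nothing is lost by this. For functionals with
$T(\delta_y)=y$, which include all coherent risk measures, the standing assumption
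of \cite[Assumption 2.2]{PV} reads as follows.

\begin{assumption}[Normalisation]\label{asm}
$S(y,y)=0<S(z,y)$ for all $z\neq y$.
\end{assumption}

\subsection{MK divergences}

\begin{definition}[MK divergence -- \cite{PV}]
The MK divergence from $F_1$ to $F_2$ induced by a score $S$ is
\[
  \DS(F_1,F_2):=\inf\big\{\E[S(Z,Y)] : Y\sim F_1,\ Z\sim F_2\big\}\in[0,\infty].
\]
The law of such a pair $(Y,Z)$ is a \emph{coupling}. The \emph{comonotonic} coupling
is the law of $\big(\Fq_1(U),\Fq_2(U)\big)$, where $U$ is uniform on $(0,1)$.
\end{definition}

Optimality of the comonotonic coupling therefore means that
\begin{equation}\label{eq:goal}
  \DS(F_1,F_2)=\int_0^1 S\big(\Fq_2(u),\Fq_1(u)\big)\,\dd u
  \qquad\text{for all cdfs } F_1,F_2 .
\end{equation}

\begin{definition}[Submodularity]
A function $S$ of two real variables is \emph{submodular} if
\begin{equation}\label{eq:sub}
  S(z,y)+S(z',y')\le S(z,y')+S(z',y)\qquad\text{whenever } z\le z',\ y\le y'.
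\end{equation}
Equivalently, $z\mapsto S(z,y')-S(z,y)$ is decreasing whenever $y\le y'$.
\end{definition}

\section{Optimality of the comonotonic coupling}\label{sec:couplings}

\subsection{Submodular scores}

We begin with a version of the rearrangement inequality that requires neither
continuity nor integrability.

\begin{lemma}[Optimal coupling for submodular scores]\label{lem:rearr}
Every submodular score with $S(y,y)=0$ for all $y$ satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
The function $h(u,v):=S\big(\Fq_2(v),\Fq_1(u)\big)$ is submodular on $(0,1)^2$,
because quantile functions are increasing. Hence, for all $u_1,\dots,u_n\in(0,1)$,
\begin{equation}\label{eq:cycle}
  \sum_{i=1}^n h(u_i,u_i)\le\sum_{i=1}^{n-1}h(u_i,u_{i+1})+h(u_n,u_1).
\end{equation}
Indeed, this is trivial for $n=1$. For $n\ge2$, read the indices cyclically and let
$u_j$ be the largest point. Then
$h(u_j,u_j)+h(u_{j-1},u_{j+1})\le h(u_{j-1},u_j)+h(u_j,u_{j+1})$, so we can delete
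$u_j$ and use induction.

Next, for $x\le y\le z$, submodularity and $S(y,y)=0$ give
\[
  S(z,y)+S(y,x)\le S(z,x),\qquad S(x,y)+S(y,z)\le S(x,z).
\]
As $S\ge0$, moving its arguments apart can only increase $S$. In particular,
\begin{equation}\label{eq:bound}
  S(z,y)\le m(z)+m(y)\quad\text{for all } z,y\in\R,
  \qquad m(t):=S(t,-t)+S(-t,t).
\end{equation}

Now fix any coupling. By Sklar's theorem it is the law of
$\big(\Fq_1(U),\Fq_2(V)\big)$ for some pair $(U,V)$ with uniform marginals, and its
cost is $\E[h(U,V)]$. Let $U_1,U_2,\dots$ be the Markov chain with $U_1$ uniform
whose transition kernel is the conditional law of $V$ given $U$. Each
$(U_i,U_{i+1})$ is then distributed as $(U,V)$. Insert the chain into
\eqref{eq:cycle}, divide by $n$, and truncate at a level $K>0$ to obtain
\[
  \frac1n\sum_{i=1}^n \big(h(U_i,U_i)\wedge K\big)
  \le\frac1n\sum_{i=1}^{n-1}h(U_i,U_{i+1})+\Big(\frac{h(U_n,U_1)}{n}\wedge K\Big),
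\]
where the last term may be truncated because the left-hand side is at most $K$. By
\eqref{eq:bound}, $h(U_n,U_1)$ is bounded by a sum of two finite random variables
whose laws do not depend on $n$, so the expectation of the last term tends to $0$.
Taking expectations and letting $n\to\infty$ gives
$\E[h(U,U)\wedge K]\le\E[h(U,V)]$. Finally, let $K\to\infty$.
\end{proof}

\subsection{Scores in closed form}

This subsection recovers Theorems 3.2, 3.4, 3.5, 3.7, 3.9, and 3.10 of \cite{PV}. It
is not used in the proof of the main result.

\begin{theorem}[Optimal coupling for integral scores]\label{thm:explicit}
Consider a score $S(z,y)=\int_z^y v(z,t)\,\dd t$, where $v$ is locally integrable in
$t$ and decreasing in $z$. Then $S$ satisfies \eqref{eq:goal}, and so does
$S\big(g(z),g(y)\big)$ for every increasing $g\colon\R\to\R$.
\end{theorem}

\begin{proof}
For $y\le y'$, the difference $S(z,y')-S(z,y)=\int_y^{y'}v(z,t)\,\dd t$ is decreasing
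in $z$. Thus $S$ is submodular and vanishes on the diagonal. Both properties survive
composition with $g$, and Lemma \ref{lem:rearr} applies.
\end{proof}

The table gives $v$ for each family. In it, $\phi$ and $f$ are convex with
subgradients $\phi'$ and $f'$, $f\ge f(0)=0$, $\alpha\in[0,1]$,
$\Lambda\colon\R\to[0,1]$ is monotone, and $\ell$ is increasing with $s\,\ell(s)\ge0$.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Score & $S(z,y)$ & $v(z,t)$\\
\hline
Bregman & $B_\phi(y,z):=\phi(y)-\phi(z)-\phi'(z)(y-z)$ & $d:=\phi'(t)-\phi'(z)$\\
Expectile & $|\Id_{\{y\le z\}}-\alpha|\,B_\phi(y,z)$ & $\alpha\,d_+-(1-\alpha)\,d_-$\\
$\Lambda$-quantile & $(z-y)_+-\int_y^z\Lambda(s)\,\dd s$ & $\Lambda(t)-\Id_{\{t\le z\}}$\\
Shortfall & $\int_0^{y-z}\ell(s)\,\dd s$ & $\ell(t-z)$\\
Decomposable & $f(y-z)$ & $f'(t-z)$\\
\hline
\end{tabular}
\end{center}
The decomposable scores of \cite{PV} correspond to
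$f(r)=\alpha\psi(r_+)+\beta\psi(r_-)$, with $\beta\in[0,1]$ and $\psi$ increasing and
convex, $\psi(0)=0$. The quantile score
$(\Id_{\{y\le z\}}-\alpha)\big(g(z)-g(y)\big)$ is the $\Lambda$-quantile score with
$\Lambda\equiv\alpha$, composed with $g$.

\subsection{Scores of coherent risk measures}

Let $\Linf$ be the space of bounded random variables on an atomless probability
space. For a functional $T$ of distributions, write $T[X]$ for its value at the
distribution of $X$.

\begin{definition}[Coherent risk measure]
$T$ is a \emph{law-invariant coherent risk measure} if, for all $X,X'\in\Linf$,
\begin{enumerate}
  \item[(i)] $T[X]\le T[X']$ whenever $X\le X'$ almost surely;
  \item[(ii)] $T[a+cX]=a+c\,T[X]$ for all $a\in\R$ and $c\ge0$;
  \item[(iii)] $T[X+X']\le T[X]+T[X']$.
\end{enumerate}
\end{definition}

Given (ii), property (iii) is equivalent to the convexity required in \cite{PV}. Set
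$k(p):=T\big((1-p)\delta_0+p\delta_1\big)$. By (ii), we have $k(0)=0$, $k(1)=1$, and
\begin{equation}\label{eq:two-point}
  T\big((1-p)\delta_a+p\delta_b\big)=a+k(p)\,(b-a),\qquad a\le b.
\end{equation}
Applying (i) and (iii) to $\Id_{\{U\le q\}}=\Id_{\{U\le p\}}+\Id_{\{p<U\le q\}}$, with
$U$ uniform, gives
\begin{equation}\label{eq:modulus}
  0\le k(q)-k(p)\le k(q-p),\qquad 0\le p\le q\le1 .
\end{equation}
We never compute $k$. It is enough to know that it omits no value.

\begin{lemma}[Range on two-point distributions]\label{lem:two-point}
Suppose that a law-invariant coherent risk measure $T$ has a score $S$ that satisfies
Assumption \ref{asm} and is consistent on two-point distributions. Then $k$ maps
$[0,1]$ onto $[0,1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:modulus} and the intermediate value theorem, it suffices to show that
$k(p)\to0$ as $p\downarrow0$. Let $t>0$. Under $(1-p)\delta_0+p\delta_t$, the
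forecast $t\,k(p)$ is at least as good as the forecast $0$, so that
\[
  (1-p)\,S\big(t\,k(p),0\big)\le p\,S(0,t).
\]
Thus $S\big(t\,k(p),0\big)\to0$ for each $t>0$, and by bounded convergence
\[
  \int_0^{k(p)}\big(S(s,0)\wedge1\big)\,\dd s
  =k(p)\int_0^1\big(S(t\,k(p),0)\wedge1\big)\,\dd t\;\longrightarrow\;0 .
\]
Since $S(s,0)>0$ for $s>0$, this forces $k(p)\to0$.
\end{proof}

The next theorem contains \cite[Theorem 3.15]{PV}. Note that consistency is not
required to be strict.

\begin{theorem}[Optimal coupling for coherent risk measures]\label{thm:main}
Let $T$ be a law-invariant coherent risk measure, and let $S$ be any score that
satisfies Assumption \ref{asm} and is consistent for $T$ on two-point distributions.
Then $S$ is submodular, and the comonotonic coupling attains $\DS(F_1,F_2)$ for all
cdfs $F_1$ and $F_2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rearr}, we only have to prove \eqref{eq:sub} for $y<y'$ and $z<z'$.
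These inequalities add up over a subdivision of $[z,z']$, so we may assume that
$\lambda:=(z'-z)/(y'-y)$ lies in $(0,1)$. With $w:=(z-\lambda y)/(1-\lambda)$, we have
\[
  z=(1-\lambda)w+\lambda y,\qquad z'=(1-\lambda)w+\lambda y' .
\]
We claim that there are two-point distributions $F,F'$ and an $\varepsilon>0$ with
\begin{equation}\label{eq:move}
  T(F)=z,\qquad T(F')=z',\qquad F'-F=\varepsilon\,(\delta_{y'}-\delta_y).
\end{equation}
They are provided by \eqref{eq:two-point} and Lemma \ref{lem:two-point}, as follows.
\begin{itemize}
  \item If $w\notin(y,y')$, take $F=(1-\varepsilon)\delta_w+\varepsilon\delta_y$ and
  $F'=(1-\varepsilon)\delta_w+\varepsilon\delta_{y'}$, where $\varepsilon\in(0,1)$
  solves $k(\varepsilon)=\lambda$ if $w\le y$, and $k(1-\varepsilon)=1-\lambda$ if
  $w\ge y'$.
  \item If $w\in(y,y')$, then $y<z<z'<y'$. Hence $z$ and $z'$ are the values of $T$ at
  some $F=(1-p)\delta_y+p\delta_{y'}$ and $F'=(1-p')\delta_y+p'\delta_{y'}$. As $k$ is
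  increasing, $\varepsilon:=p'-p>0$.
\end{itemize}
Put $D:=S(z',\cdot)-S(z,\cdot)$. Consistency gives
$\int D\,\dd F'\le0\le\int D\,\dd F$, and therefore, by \eqref{eq:move},
\begin{equation}\label{eq:final}
  \varepsilon\,\big(D(y')-D(y)\big)=\int D\,\dd F'-\int D\,\dd F\le0 .
\end{equation}
This is \eqref{eq:sub}.
\end{proof}

\section{Complements}\label{sec:complements}

\subsection{Uniqueness of the optimal coupling}

Under strict consistency, no other coupling is optimal.

\begin{corollary}[Uniqueness]
In Theorem \ref{thm:main}, suppose that $S$ is strictly consistent on two-point
distributions and that $\DS(F_1,F_2)<\infty$. Then the comonotonic coupling is the
only optimal coupling.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:final} is now strict, and hence so is \eqref{eq:sub} for $y<y'$
and $z<z'$. Let $(Y,Z)$ and $(Y',Z')$ be independent draws from an optimal coupling.
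The equal mixture of the laws of $(Y\wedge Y',Z\wedge Z')$ and $(Y\vee Y',Z\vee Z')$
is again a coupling, and it is strictly cheaper unless $(Y-Y')(Z-Z')\ge0$ almost
surely. Consequently $\Prob(Y\le y,Z>z)\,\Prob(Y>y,Z\le z)=0$ for all $y,z$. This
means that $\Prob(Y\le y,Z\le z)=F_1(y)\wedge F_2(z)$, which is the cdf of the
comonotonic coupling.
\end{proof}

\subsection{Scores with infinite values}\label{sec:infinite}

In \cite{PV}, the definition of a score admits the value $+\infty$, whereas that of a
cost function does not. The difference concerns a single risk measure.

\begin{proposition}[Finiteness of scores]
Let $T$ be a law-invariant coherent risk measure that is not the essential supremum
on $\Linf$. If $S\colon\R^2\to[0,\infty]$ satisfies Assumption \ref{asm} and is
strictly consistent for $T$ on two-point distributions, then $S$ is real-valued.
\end{proposition}

\begin{proof}
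By \eqref{eq:modulus}, $k$ is increasing and $1\le n\,k(1/n)$, so $k>0$ on $(0,1]$.
Suppose that $k\equiv1$ on $(0,1]$. For $X\in\Linf$ and
$a<t<\operatorname{ess\,sup}X$ with $a\le X$ almost surely, the bound
$X\ge a+(t-a)\Id_{\{X>t\}}$ gives $T[X]\ge t$. Together with (i), this makes $T$ the
essential supremum. Hence $0<k(p)<1$ for some $p\in(0,1)$.

Given $z\ne y$, we can now solve $z=a+k(p)(b-a)$ for $a<b$, taking $a=y$ if $z>y$ and
$b=y$ if $z<y$. So $z=T(F)$ for a two-point distribution $F$ with an atom at $y$.
Strict inequality in \eqref{eq:consistent} forces $\int S(z,\cdot)\,\dd F<\infty$,
and thus $S(z,y)<\infty$.
\end{proof}

The essential supremum has no real-valued strictly consistent score (see
\cite{Ziegel} or Lemma \ref{lem:two-point}), and it has to be excluded. Indeed, set
$S(z,y)=\sqrt{z-y}$ for $z\ge y$ and $S(z,y)=+\infty$ for $z<y$. This function is
strictly consistent for the essential supremum on distributions with bounded support.
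For $F_1=\frac12(\delta_0+\delta_1)$ and $F_2=\frac12(\delta_1+\delta_2)$, however,
the comonotonic coupling costs $1$ and the antitonic coupling costs $1/\sqrt2$.

\end{document}
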